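# Optimal Scoring Rule Design for Weak Signals over Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study proper scoring rules that maximize an agent's worst-case gain from a weak signal when his prior is unknown. For a binary state and $\rho$-correlated signals, Chen and Yu observed that the optimal ex-ante bounded rule approaches the log scoring rule as $\rho\to0$. We show that this fails for every number of states $d\ge3$, and we identify the rules that take its place.

The log rule is a sum of $d-1$ proper rules, defined by a coupon collector who samples from the reported prediction. Each summand is the unique limit of optimal rules when the principal knows that the agent finds at least $k$ states plausible, for $k=2,\dots,d$. The log rule loses a factor of at least $\ln d$, and about $\ln^2d$ when $k=d$. For a general family of plausible sets, the collector rule is proper exactly when the family consists of the spanning sets of a matroid, and it is then asymptotically optimal. Under an ex-post budget, in contrast, a smoothed log rule is asymptotically optimal for every family.

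## 1 Introduction

All proper scoring rules elicit truthful predictions, but they differ in how much an agent gains by learning before he reports. Chen and Yu [4] ask for the bounded rule that maximizes this gain in the worst case over a collection of information structures. One of their main examples is the $\rho$-correlated collection. The prior is unknown, and the signal equals the state with probability $\rho$ and is otherwise a fresh draw from the prior. For a binary state, their simulations show the optimal rule approaching the log rule as the signal weakens. What does it approach when there are three or more states?

With many states, the principal has a new kind of partial knowledge. Someone buying an election forecast may know that the forecaster considers at least three candidates viable, or that each of two parties has a viable candidate. Call a state *plausible* if its prior probability is at least $\delta$. We suppose the principal knows only that the set of plausible states belongs to an upward-closed family $\mathcal U$.

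Our answer comes from splitting the log loss. Draw states independently from the reported prediction $x$, and charge $1/n$ if the first $n$ draws all miss the realized state $\omega$. The expected total charge is $\sum_n(1-x_\omega)^n/n=-\ln x_\omega$. The *collector rule* of $\mathcal U$ charges $1/n$ only when $\omega$ is pivotal, meaning that the set of the first $n$ draws is outside $\mathcal U$ and adding $\omega$ puts it in $\mathcal U$. We prove four results.

1. The collector rule is proper if and only if $\mathcal U$ is the family of spanning sets of a matroid (Theorem 3.1). In particular, the log rule is a sum of $d-1$ strictly proper collector rules.
2. For every matroid, we find the optimal ex-ante value as $\rho,\delta\to0$ at arbitrary relative rates (Theorem 3.3). The collector rule attains it when $\rho\ll\delta$.
3. If at least $k$ states are known to be plausible and $\rho\ln(1/\delta)\to0$, all asymptotically optimal rules converge to the collector rule (Theorem 3.7). The limit is the log rule only when $d=2$.
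4. Under an ex-post budget, one smoothed log rule is asymptotically optimal for all $\mathcal U$ when $\rho\ll\delta\to0$ (Theorem 3.8).

For example, with three plausible states the optimal rule is generated by the Bethe entropy $\sum_i[-x_i\ln x_i+(1-x_i)\ln(1-x_i)]$. It gives about $1.91$ times the incentive of the log rule for the same ex-ante budget.

**Organization and technical contributions.** Section 2 defines the problem and the collector rules. Section 3.1 proves properness by writing a Hessian as an average of Cauchy–Schwarz deficits, one for each flat of corank two. Sections 3.2 and 3.3 treat the ex-ante budget. There, optional stopping bounds the gain of every rule by the reciprocal of the time that repeated updating takes to leave the set of allowed priors. The collector rule is generated by the limit of this exit time, so its properness is what makes the bound attainable. Section 3.4 treats the ex-post budget by a volume argument in logit coordinates. Section 4 compares the optimum with the log rule.

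**Related work.** Li, Hartline, Shan and Wu [8] introduced the objective of maximizing the gain from effort, mainly for a known information structure. Papireddygari and Waggoner [14] minimize payments instead, and Liu and Saona [10] allow risk aversion. Neyman, Noarov and Weinberg [11] optimize binary rules for an agent who samples sequentially.

The closest work is by Chen and Yu. The first version of their paper [3] relates the weak-signal gain to an elliptic operator and applies a maximum principle, two ideas we use for Theorem 3.7. It shows that the log rule is asymptotically optimal against smooth rules in the Beta–Bernoulli model. In the Dirichlet–categorical model, it shows this against rules that are smooth *up to the boundary* of the simplex. We impose no smoothness. Collector rules, like the log rule, are singular at the boundary, so that comparison does not cover them.

Several of our functions have appeared in other roles. For the family of sets of size at least $k$, twice our function $\Phi$ is Littler's formula for a mean extinction time in the neutral Wright–Fisher diffusion [9], [1, Eq. (44)]. For $k=d$ it is, up to sign, the interior loss of Down and Mediano [6]. These formulas are therefore not ours. What we add is the concavity criterion and the optimality theory. Vontobel [15, Theorem 20] proved that the Bethe entropy is concave on the simplex, and Corollary 3.2 refines his theorem. The sampling form of the log loss is inverse binomial sampling [5, 12]. Reducing a concavity statement about matroids to rank two is familiar from the theory of Lorentzian polynomials [2], though our proof does not use that theory.

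## 2 Model and Preliminaries

### 2.1 Weak Signals and Partial Knowledge

Let $\Omega=\{1,\dots,d\}$ with $d\ge2$. Let $\Delta$ be the probability simplex, with vertices $e_i$ and relative interior $\Delta^\circ$. We write $x(A)=\sum_{i\in A}x_i$.

A scoring rule $PS(\omega,x)$ is real-valued, except that it may be $-\infty$ when $x_\omega=0$. It is *proper* if reporting one's belief maximizes the expected score. Its *associated function* is $H(x)=\mathbb E_{\omega\sim x}PS(\omega,x)$. By Savage's representation [7], the associated functions of proper rules are exactly the convex functions $H:\Delta\to\mathbb R$. Given $H$, one pays $H(x)+\xi\cdot(e_\omega-x)$ for $\omega$ in the support of $x$ and $-\infty$ otherwise, where $\xi$ is a subgradient of $H$ on the smallest face containing $x$. As in [4], a rule is *ex-ante bounded* if $0\le H\le1$ and *ex-post bounded* if $0\le PS\le1$.

Given the prior $x$, a $\rho$-correlated signal takes the value $s$ with probability $x_s$, and the posterior is then
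$$x^s=(1-\rho)x+\rho e_s.$$
This is also the update from one more sample under a Dirichlet belief of total weight $1/\rho-1$. The *information gain* is
$$JH(x)=\sum_s x_sH(x^s)-H(x).$$
Throughout, $0<\rho\le1/2$, $0<\delta<1/d$, and $\kappa=-\ln(1-\rho)\ge\rho$. Limits are taken with $d$ fixed unless we say otherwise.

**Definition 2.1.** A *support family* is a nonempty upward-closed family $\mathcal U\subseteq2^\Omega$ whose smallest members have size $r\ge2$. Its allowed priors are
$$D_\delta=\{x\in\Delta:\{i:x_i\ge\delta\}\in\mathcal U\}.$$
We call $\mathcal U$ *matroidal* if it is the family of spanning sets of a matroid on $\Omega$. That matroid then has rank $r$.

**Example 2.2.** The family $\mathcal U_k=\{A:|A|\ge k\}$ is matroidal for $2\le k\le d$. For $d=2$ it gives the prior interval $[\delta,1-\delta]$ of [4]. If the states are divided into groups, the sets meeting at least $k$ groups also form a matroidal family. The sets containing $\{1,2\}$ or $\{3,4\}$ do not.

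**Problem 1.** Maximize $\operatorname{Obj}(H)=\inf_{x\in D_\delta}JH(x)$ over bounded proper scoring rules. We write $V_{\rm ante}$ and $V_{\rm post}$ for the suprema under the two budgets.

### 2.2 Collector Rules

Let $R_n$ be the set of values among $n$ independent draws from $x$, and let $N=\min\{n:R_n\in\mathcal U\}\ge r$. With $1/\infty=0$, define
$$\Phi(x)=\mathbb E\frac1{N-1},\qquad \Phi^*=\max_\Delta\Phi,\qquad H_{\mathcal U}=1-\Phi/\Phi^*.$$
For $x\in\Delta^\circ$, the *collector loss* is
$$\ell(\omega,x)=\sum_{n\ge1}\frac1n\Pr\big[R_n\notin\mathcal U,\ R_n\cup\{\omega\}\in\mathcal U\big],$$
and the *collector rule* pays $1-\ell(\omega,x)/\Phi^*$. Treating $\omega\sim x$ as the next draw gives $\mathbb E_{\omega\sim x}\ell(\omega,x)=\Phi(x)$, so the associated function is $H_{\mathcal U}$. When $H_{\mathcal U}$ is convex, we score boundary reports through Savage's representation.

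Call $C\subseteq\Omega$ a *cut* if $\Omega\setminus C\notin\mathcal U$. Let $g(x)=\min_Cx(C)$, where $C$ ranges over cuts. The function $g$ is concave.

**Lemma 2.3.** *There are integers $c_C$, indexed by cuts, such that*
$$\mathbf 1[A\notin\mathcal U]=\sum_Cc_C\,\mathbf 1[A\cap C=\emptyset]\qquad\text{for all }A\subseteq\Omega.\tag{1}$$
*They satisfy $\sum_Cc_C=1$ and $\sum_{C\ni i}c_C=0$ for each $i$, and*
$$\Phi(x)=-\sum_Cc_C\,x(C)\ln x(C).\tag{2}$$
*This formula extends $\Phi$ to a continuous function on $\mathbb R^d_{\ge0}$ that is homogeneous of degree one and has $\partial_\omega\Phi=\ell(\omega,\cdot)$ on $\Delta^\circ$. On $\Delta$ we have $\Phi\le1/(r-1)$ and $\Phi\le g\ln(e/g)$.*

We set $K=\sum_C|c_C|\ge1$.

## 3 Main Results

We give the statements and main ideas here. The remaining proofs are in the appendices.

### 3.1 Properness of Collector Rules

**Theorem 3.1 (properness).** *For a support family $\mathcal U$, the following are equivalent.*

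1. *The collector rule is proper on $\Delta^\circ$.*
2. *$\Phi$ is concave on $\Delta$.*
3. *$\mathcal U$ is matroidal.*

The coefficients in (2) have both signs, so concavity is not visible from that formula. Instead we express the Hessian as a sum along the collector's path. In a matroid, the only contributions come from times when the sample is one or two ranks short of spanning, and together they are nonpositive in expectation.

Write $\ell_k$ and $\Phi_k$ for the functions of $\mathcal U_k$.

**Corollary 3.2.** *The rules $-\ell_2,\dots,-\ell_d$ are strictly proper on $\Delta^\circ$, and*
$$\sum_{k=2}^d\ell_k(\omega,x)=-\ln x_\omega,\qquad\sum_{k=2}^d\Phi_k(x)=-\sum_ix_i\ln x_i.$$

The first and last terms are
$$\Phi_2(x)=-\sum_i(1-x_i)\ln(1-x_i),\qquad\Phi_d(x)=\sum_{\emptyset\ne C\subseteq\Omega}(-1)^{|C|}x(C)\ln x(C).$$
So the Bethe entropy equals $\Phi_3+\dots+\Phi_d$, and each of its summands is concave.

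### 3.2 Ex-ante Bounded Rules

Let $\eta=\sqrt\rho+d\delta$.

**Theorem 3.3 (ex-ante value).** *Let $\mathcal U$ be matroidal. As $\rho,\delta\to0$ at arbitrary relative rates,*
$$\frac1{V_{\rm ante}}=\frac{2\Phi^*+O(\eta\ln(1/\eta))}{\rho^2}+\frac{\ln(1/\delta)}{\kappa},$$
*where the implied constant depends only on $d$. In particular, $V_{\rm ante}\sim\rho^2/(2\Phi^*)$ if $\rho\ln(1/\delta)\to0$. If $\rho/\delta\to0$, then $\operatorname{Obj}(H_{\mathcal U})\sim V_{\rm ante}$.*

The proof uses three lemmas. The first says that the collector rule gives nearly the same gain at all allowed priors.

**Lemma 3.4.** *For every support family and every $x$ with $g(x)>0$,*
$$\big|J\Phi(x)+\rho^2/2\big|\le K\rho^3/g(x).$$

The second bounds every rule by an exit time.

**Lemma 3.5.** *Let $\mathcal U$ be any support family and let $\eta\le1$. Suppose $H:\Delta\to[0,1]$ satisfies $JH\ge v>0$ on $D_\delta$. Then for all $x\in\Delta$,*
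$$\frac{1-H(x)}v\ge\frac2{\rho^2}\Big(\Phi(x)-\eta\ln\frac e\eta-2K\eta\Big)+\frac{\mathbf 1[g(x)\ge\eta]}\kappa\max\Big\{0,\ln\frac\eta{2d\delta}\Big\}.$$

The third modifies the collector rule so that it also works where $g$ is of order $\rho$ or smaller.

**Lemma 3.6.** *If $\mathcal U$ is matroidal, there is a concave $G:\Delta\to[0,M]$ with $-JG\ge1$ on $D_\delta$, where*
$$M=\frac{2\Phi^*}{\rho^2}+\frac{1+\ln(2/\delta)}\kappa+\frac{32Kd^2}{\rho^{3/2}}.$$

*Proof of Theorem 3.3.* The convex function $1-G/M$ is ex-ante bounded, so $1/V_{\rm ante}\le M$. This gives one direction.

For the other, let $x^*$ maximize $\Phi$. Lemma 2.3 gives $g(x^*)>0$, so eventually $g(x^*)\ge\eta$. Apply Lemma 3.5 at $x^*$ to any ex-ante bounded $H$ with $v=\operatorname{Obj}(H)>0$. This gives the required lower bound on $1/v$, because $\kappa^{-1}\ln(2d/\eta)\le\rho^{-2}\eta\ln(2d/\eta)$.

Finally, $g\ge\delta$ on $D_\delta$, since every cut meets every member of $\mathcal U$. So Lemma 3.4 gives $\operatorname{Obj}(H_{\mathcal U})\ge(1-2K\rho/\delta)\rho^2/(2\Phi^*)$. ∎

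### 3.3 Convergence of Optimal Rules

**Theorem 3.7 (uniqueness).** *Let $\mathcal U$ be a support family for which $\Phi$ has a maximizer in $\Delta^\circ$. Let $\rho_n,\delta_n\to0$, and let $H_n:\Delta\to[0,1]$ be convex with*
$$\operatorname{Obj}(H_n)\ge(1-o(1))\frac{\rho_n^2}{2\Phi^*}$$
*at parameters $(\rho_n,\delta_n)$. Then $H_n\to H_{\mathcal U}$ uniformly on $\Delta$. In particular, $\mathcal U$ is matroidal.*

By symmetry and concavity, $\Phi_k$ is maximized at the uniform distribution. So for $\mathcal U_k$, every asymptotically optimal sequence converges to $H_{\mathcal U_k}$ whenever $\rho_n\ln(1/\delta_n)\to0$. For $d=2$ this is a rigorous form of the convergence to the log rule suggested in [4].

### 3.4 Ex-post Bounded Rules

**Theorem 3.8 (ex-post value).** *For every support family,*
$$V_{\rm post}\le\frac{(r-1)(\kappa-\rho)}{\ln(1/(r\delta))}.$$
*If $\delta\to0$ and $\rho/\delta\to0$, then*
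$$V_{\rm post}\sim\frac{(r-1)\rho^2}{2\ln(1/\delta)}.$$
*This value is attained asymptotically by the rule*
$$\ln(x_\omega+\epsilon)+\epsilon\sum_i\ln(x_i+\epsilon),\qquad\epsilon=\frac\delta{\ln(1/\delta)},\tag{3}$$
*after an affine rescaling into $[0,1]$.*

The gain splits into one nonnegative term per signal value. Along a line in the corresponding logit direction, that term integrates to at most $\kappa-\rho$, because one score is monotone and stays in $[0,1]$. The bound follows by comparing the volume of a region of allowed priors with the volumes of its projections.

## 4 Comparison with the Log Scoring Rule

The ex-ante normalized log rule has $H_{\log}(x)=1+\sum_ix_i\ln x_i/\ln d$. Let $\Gamma=V_{\rm ante}/\operatorname{Obj}(H_{\log})$.

**Corollary 4.1.** *Let $\rho,\delta\to0$.*

1. *For every support family, $\liminf\Gamma\ge\ln d$ if $\rho\ln(1/\delta)\to0$.*
2. *For a matroidal family, $\Gamma\to\ln d/((r-1)\Phi^*)$ if $\rho/\delta\to0$.*
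3. *For $\mathcal U_d$, this limit is $(1+o(1))\ln^2d$ as $d\to\infty$.*

Since $\ln3>1$, no support family on three or more states makes the log rule asymptotically optimal in this regime. The table evaluates part 2 using (2).

| $d$ | $\Phi_2^*$ | $\lim\Gamma$ for $\mathcal U_2$ | $\Phi_d^*$ | $\lim\Gamma$ for $\mathcal U_d$ |
|---|---|---|---|---|
| 2 | $\ln2$ | 1 | $\ln2$ | 1 |
| 3 | $2\ln(3/2)$ | 1.35 | $\ln(4/3)$ | 1.91 |
| 4 | $3\ln(4/3)$ | 1.61 | $\ln(32/27)$ | 2.72 |
| 5 | $4\ln(5/4)$ | 1.80 | $\ln(4096/3645)$ | 3.45 |

Corollary 3.2 explains the gap. At a prior supported on $m$ states, each of the rules $-\Phi_2,\dots,-\Phi_m$ gives a gain of about $\rho^2/2$, and the remaining ones give nothing. Their budgets $\Phi_k^*$ decrease with $k$. The log rule pays for all $d-1$ components. The optimal rule spends the whole budget on the cheapest component that is certain to give an incentive.

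## 5 Conclusion

For weak signals, the two budgets select different rules once there are three states. The ex-post optimum is attained by a smoothed log rule. The ex-ante optimum is attained by a collector rule whenever the principal's knowledge is matroidal. Our optimality results are asymptotic, and we have not optimized the dependence of the error terms on $d$. For non-matroidal families, Lemma 3.5 still bounds the ex-ante value, but we do not determine it.

## A Details for Section 2

*Proof of Lemma 2.3.* Inclusion–exclusion gives
$$\mathbf 1[A=T]=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\mathbf 1[A\subseteq T'].$$
Sum over $T\notin\mathcal U$. Each $T'$ that occurs is outside $\mathcal U$, so $C=\Omega\setminus T'$ is a cut. This proves (1). Taking $A=\emptyset$ and $A=\{i\}$, neither of which is in $\mathcal U$, gives the two identities for the coefficients.

By (1), $\Pr[N>n]=\sum_Cc_C(1-x(C))^n$, and hence
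$$\Pr[N=n+1]=\sum_Cc_C\,x(C)(1-x(C))^n.$$
Dividing by $n$ and summing gives (2). Homogeneity follows from $\sum_Cc_Cx(C)=0$. Also by (1), the probability in the definition of $\ell$ is $\sum_{C\ni\omega}c_C(1-x(C))^n$. Therefore
$$\ell(\omega,x)=-\sum_{C\ni\omega}c_C\ln x(C)=\partial_\omega\Phi(x).$$

The bound $\Phi\le1/(r-1)$ follows from $N\ge r$. For the last bound, take a cut of mass $y=g(x)$. The time $N$ is at least $2$, and at least the time of the first draw in this cut. So
$$\Phi(x)\le y+\sum_{n\ge1}\frac{y(1-y)^n}n=y\ln(e/y).\qquad∎$$

**An integral formula.** For $x\in\mathbb R^d_{\ge0}$, form a random set that contains each $i$ independently with probability $1-e^{-x_i}$. Let $F(x)$ be the probability that this set is in $\mathcal U$. Then
$$\Phi(x)=\int_0^\infty F(ux)\frac{du}{u^2}.\tag{4}$$
By homogeneity it suffices to check this for $x\in\Delta$. Make the draws at the arrivals of a unit-rate Poisson process, and let $Y$ be the time of draw $N$. Then $F(ux)=\Pr[Y\le u]$, so the integral is $\mathbb E[1/Y]$. Given $N=n$, the variable $Y$ is Gamma with shape $n$, and $1/Y$ has mean $1/(n-1)$.

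**Properties of $g$.** We use
$$x\in D_\delta\Rightarrow g(x)\ge\delta,\qquad x\notin D_\delta\Rightarrow g(x)<d\delta,\qquad g\le1-\frac1d,\qquad g(x^s)\ge(1-\rho)g(x).\tag{5}$$
The first holds because cuts meet all members of $\mathcal U$. The second holds because $\{i:x_i<\delta\}$ is then a cut. The third holds because each $\Omega\setminus\{i\}$ is a cut. The fourth is immediate from the formula for $x^s$.

## B Proofs for Section 3.1

We use three standard facts about matroids [13, Chapters 1 and 2].

- A set spans if and only if it lies in no hyperplane.
- If $Q_1,\dots,Q_m$ are the flats covering a flat $P$, the sets $Q_a\setminus P$ partition $\Omega\setminus P$.
- An antichain of proper subsets of $\Omega$ is the set of hyperplanes of a matroid if and only if, for any distinct members $Q_1,Q_2$ and any $i\notin Q_1\cup Q_2$, some member contains $(Q_1\cap Q_2)\cup\{i\}$.

*Proof of Theorem 3.1.* **Parts 1 and 2 are equivalent.** By Lemma 2.3, for $x,x'\in\Delta^\circ$,
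$$\mathbb E_{\omega\sim x'}\ell(\omega,x)=\Phi(x)+\nabla\Phi(x)\cdot(x'-x).$$
Properness says that this is always at least $\Phi(x')$. That is concavity on $\Delta^\circ$, which by continuity is concavity on $\Delta$.

**Part 3 implies part 2.** Fix $x\in\Delta^\circ$ and $v\in\mathbb R^d$, and let $f$ be the indicator of $\mathcal U$. Define
$$q(A)=\sum_{i,j}v_iv_j\big[f(A\cup\{i,j\})-f(A\cup\{i\})-f(A\cup\{j\})+f(A)\big].$$
Substituting (1) gives $q(A)=-\sum_Cc_Cv(C)^2\,\mathbf 1[A\cap C=\emptyset]$. Since $\sum_{n\ge0}\Pr[R_n\cap C=\emptyset]=1/x(C)$, formula (2) yields
$$v^\top\nabla^2\Phi(x)\,v=-\sum_Cc_C\frac{v(C)^2}{x(C)}=\mathbb E\sum_{n\ge0}q(R_n).\tag{6}$$
The exchange of sum and expectation is valid because $q(R_n)=0$ for $n\ge N$ and $\mathbb EN<\infty$.

We have $q(A)=0$ unless $A$ has rank $r-2$ or $r-1$. The closure of $R_n$ starts at rank $0$ and gains at most one rank per draw. Almost surely it passes through exactly one flat $P$ of rank $r-2$. Condition on $P$, and let $Q_1,\dots,Q_m$ be the hyperplanes containing it, so $m\ge2$. Put
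$$X=x(\Omega\setminus P),\quad V=v(\Omega\setminus P),\quad y_a=x(\Omega\setminus Q_a),\quad w_a=v(\Omega\setminus Q_a).$$
The partition property gives $\sum_ay_a=(m-1)X$ and $\sum_aw_a=(m-1)V$.

If $A$ has closure $Q_a$, the bracket in $q$ equals $-\mathbf 1[i,j\notin Q_a]$, so $q(A)=-w_a^2$. If $A$ has closure $P$, the bracket is $1$ when $i$ and $j$ lie in different sets $Q_a\setminus P$, and is $0$ otherwise. In that case
$$q(A)=V^2-\sum_a(V-w_a)^2=(m-1)V^2-\sum_aw_a^2.$$

The closure equals $P$ for an expected $1/X$ values of $n$. It then moves to $Q_a$ with probability $(X-y_a)/X$, and stays there for an expected $1/y_a$ values of $n$. So the conditional expectation of the sum in (6) is
$$\frac{(m-1)V^2-\sum_aw_a^2}X-\sum_a\frac{X-y_a}X\cdot\frac{w_a^2}{y_a}=\frac{(\sum_aw_a)^2}{\sum_ay_a}-\sum_a\frac{w_a^2}{y_a}.\tag{7}$$
This is nonpositive by Cauchy–Schwarz, so $\Phi$ is concave.

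**Part 2 implies part 3.** Suppose that $\Phi$ is concave and $\mathcal U$ is not matroidal. The maximal sets outside $\mathcal U$ then violate the hyperplane axiom. So there are distinct maximal nonmembers $Q_1,Q_2$ and a state $i_0\notin Q_1\cup Q_2$ such that $P\cup\{i_0\}\in\mathcal U$, where $P=Q_1\cap Q_2$. Let $T=(Q_1\cup Q_2)\setminus P$. Then $P\cup T\in\mathcal U$, while $P\cup\{i\}\notin\mathcal U$ for each $i\in T$.

By homogeneity, $\Phi$ is concave on $\mathbb R^d_{\ge0}$. So for each $\beta>0$ the function
$$\psi_\beta(t)=\Phi(\beta\mathbf 1_P+e_{i_0}+t\mathbf 1_T)-\Phi(\beta\mathbf 1_P+e_{i_0})$$
is concave on $[0,1]$ and vanishes at $0$. Hence $\psi_\beta(t)\ge t\psi_\beta(1)$.

Let $A_P\subseteq P$, $A_0\subseteq\{i_0\}$ and $A_T\subseteq T$ contain their elements independently with probabilities $1-e^{-u\beta}$, $1-e^{-u}$ and $1-e^{-ut}$, respectively. By (4),
$$\psi_\beta(t)=\int_0^\infty\Pr\big[A_P\cup A_0\notin\mathcal U,\ A_P\cup A_0\cup A_T\in\mathcal U\big]\frac{du}{u^2}.$$
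The event forces $|A_0\cup A_T|\ge2$, so its probability is at most $\min\{1,d^2u^2\}$. Let $\beta\to\infty$. By dominated convergence, $\psi_\beta(t)$ tends to
$$\psi(t)=\int_0^\infty e^{-u}\Pr[P\cup A_T\in\mathcal U]\frac{du}{u^2}.$$
The last event forces $|A_T|\ge2$, so $\psi(t)\le d^2t^2$. But $\psi(1)>0$ and $\psi(t)\ge t\psi(1)$, which is a contradiction for small $t$. ∎

*Proof of Corollary 3.2.* For $\mathcal U_k$, the event in the definition of $\ell$ is that $|R_n|=k-1$ and $\omega\notin R_n$. Summing over $k$ gives $\sum_n(1-x_\omega)^n/n=-\ln x_\omega$. Averaging over $\omega\sim x$ gives the second identity.

For strictness, suppose that (6) vanishes. Every set $P$ of size $k-2$ occurs with positive probability, so (7) vanishes for each such $P$. Equality in Cauchy–Schwarz gives $w_a/y_a=V/X$ for all $a$, and hence $v_i/x_i=V/X$ for all $i\notin P$. Any two states lie outside some such $P$, so $v$ is a multiple of $x$. The Hessian is therefore negative definite on directions tangent to $\Delta$. ∎

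## C Proofs for Section 3.2

For a function $\psi$ of one variable, let
$$j\psi(y)=y\,\psi(y+\rho(1-y))+(1-y)\,\psi((1-\rho)y)-\psi(y).$$
The gain of $x\mapsto\psi(x(C))$ is $j\psi(x(C))$. If $\psi$ is nondecreasing, choosing a cut that attains $g(x)$ shows that
$$J(\psi\circ g)(x)\le j\psi(g(x)).\tag{8}$$
For $y>0$, put $u=\rho(1-y)/y$. Let $U$ equal $u$ with probability $y$ and $-\rho$ otherwise. Then $j\psi(y)=\mathbb E\psi(y(1+U))-\psi(y)$, and
$$\mathbb EU=0,\qquad\mathbb EU^2=\rho^2(1-y)/y,\qquad|U|\le\rho/y,\qquad U\ge-1/2.$$

*Proof of Lemma 3.4.* Let $h(y)=y\ln y$ and $\phi(z)=(1+z)\ln(1+z)-z$. Then $jh(y)=y\,\mathbb E\phi(U)$. Taylor's theorem gives $|\phi(z)-z^2/2|\le|z|^3$ for $z\ge-1/2$. Hence
$$\big|jh(y)-\rho^2(1-y)/2\big|\le\rho^3/y.\tag{9}$$
By (2), $J\Phi(x)=-\sum_Cc_C\,jh(x(C))$. The lemma follows from $\sum_Cc_C(1-x(C))=1$ and $x(C)\ge g(x)$. ∎

*Proof of Lemma 3.5.* Consider the Markov chain $X_n$ that starts at $x$ and moves from $z$ to $z^s$ with probability $z_s$. Let $\tau$ be the first time that $X_n\notin D_\delta$, and let $\sigma$ be the first time that $g(X_n)<\eta$. By (5), $\sigma\le\tau$.

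Optional stopping gives
$$v\,\mathbb E[\tau\wedge n]\le\mathbb EH(X_{\tau\wedge n})-H(x)\le1-H(x).$$
So $\mathbb E\tau\le(1-H(x))/v<\infty$. It remains to bound $\mathbb E\sigma$ and $\tau-\sigma$ from below.

Before time $\sigma$ we have $\rho/g(X_n)\le\rho/\eta\le\eta$. By Lemmas 2.3 and 3.4 and optional stopping,
$$\Phi(x)-\eta\ln(e/\eta)\le\Phi(x)-\mathbb E\Phi(X_\sigma)\le\frac{\rho^2}2(1+2K\eta)\,\mathbb E\sigma.$$
Since $a/(1+b)\ge a-b$ for $a\le1$ and $b\ge0$, the first term of the claimed bound is at most $\mathbb E\sigma$.

If $g(x)\ge\eta$, then $\sigma\ge1$, and (5) gives $g(X_\sigma)\ge\eta/2$. It also gives
$$d\delta>g(X_\tau)\ge e^{-\kappa(\tau-\sigma)}\eta/2.$$
So $\tau-\sigma\ge\kappa^{-1}\ln(\eta/(2d\delta))$. Together with $\tau-\sigma\ge0$, this gives the second term. ∎

*Proof of Lemma 3.6.* Let $\lambda(y)=2y/\delta$ for $y\le\delta/2$, and $\lambda(y)=1+\ln(2y/\delta)$ for $y\ge\delta/2$. This function is concave and increasing. Define $G=G_1+G_2+G_3$ by
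$$G_1=\frac{2\Phi}{\rho^2},\qquad G_2=\frac{\lambda(g)}\kappa,\qquad G_3=\frac{32Kd^2}{\rho^{3/2}}\sqrt g.$$
Then $0\le G\le M$. All three terms are concave, the first by Theorem 3.1, so each has $-JG_i\ge0$.

Fix $x\in D_\delta$ and let $y=g(x)\in[\delta,1-1/d]$. Lemma 3.4 gives
$$-JG_1(x)\ge1-2K\rho/y.\tag{10}$$

Since $(1-\rho)y\ge\delta/2$ and $\ln(1+u)\le\sqrt u$,
$$-j\lambda(y)=(1-y)\kappa-y\ln(1+u)\ge(1-y)\kappa-\sqrt{\rho y}.$$
Using (8), $\kappa\ge\rho$ and $y\le\sqrt{y/\rho}$, we get
$$-JG_2(x)\ge1-2\sqrt{y/\rho}.\tag{11}$$

For $\psi(y)=\sqrt y$, the identity $\mathbb EU=0$ gives
$$-j\psi(y)=\frac{\sqrt y}2\,\mathbb E\big(\sqrt{1+U}-1\big)^2\ge\frac{y^{3/2}}2\cdot\frac{u^2}{4(1+u)}\ge\frac{\rho^2\sqrt y}{8d^2(y+\rho)}.$$
By (8),
$$-JG_3(x)\ge2K\min\big\{\sqrt{y/\rho},\sqrt{\rho/y}\big\}.\tag{12}$$
If $y\ge\rho$, add (10) and (12). If $y\le\rho$, add (11) and (12). In both cases $-JG(x)\ge1$. ∎

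## D Proof of Theorem 3.7

Lemma 3.5, applied with $v=(1-o(1))\rho_n^2/(2\Phi^*)$, gives
$$H_n\le H_{\mathcal U}+o(1)\quad\text{uniformly on }\Delta.\tag{13}$$

**Convergence in the interior.** Convex functions with values in $[0,1]$ are uniformly Lipschitz on each compact subset of $\Delta^\circ$. So it suffices to show that every locally uniform subsequential limit $H$ equals $H_{\mathcal U}$ on $\Delta^\circ$.

Let $W_n=H_{\mathcal U}-H_n$ and $W=H_{\mathcal U}-H$. By (13), $W\ge0$. At an interior maximizer of $\Phi$ we have $H_{\mathcal U}=0\le H$, so $W$ vanishes there. Each compact subset of $\Delta^\circ$ eventually lies in $D_{\delta_n}$, and on it Lemma 3.4 gives
$$JW_n\le o(\rho_n^2)\quad\text{uniformly}.\tag{14}$$

We now apply Hopf's barrier argument. All balls are taken in the affine hull of $\Delta$. Suppose $W\not\equiv0$. Then the zero set of $W$ has a boundary point in $\Delta^\circ$. Take a point $y'$ close to it with $W(y')>0$, let $z$ be a zero of $W$ nearest to $y'$, and let $y=(y'+z)/2$. The closed ball $B$ with center $y$ and radius $|z-y|$ lies in $\Delta^\circ$, and $z$ is the only zero of $W$ in $B$.

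Let $b(x)=e^{-\alpha|x-y|^2}-e^{-\alpha|z-y|^2}$. Taylor's theorem gives $Jb=\rho^2Lb+O(\rho^3)$ uniformly, where
$$Lb(x)=e^{-\alpha|x-y|^2}\sum_sx_s\Big(2\alpha^2\langle e_s-x,\,x-y\rangle^2-\alpha|e_s-x|^2\Big).$$
The vectors $e_s-z$ span the tangent space of $\Delta$, all $z_s$ are positive, and $z\ne y$. So $Lb(z)>0$ for large $\alpha$. Fix such an $\alpha$, and a closed ball $B'\subset\Delta^\circ$ centered at $z$ on which $Lb\ge c>0$.

For small $\epsilon>0$, the function $W-\epsilon b$ is positive on $\partial B'$. Indeed, $W$ is positive on the compact set $\partial B'\cap B$, and $b<0$ outside $B$. The function vanishes at $z$. Hence, for large $n$, a minimizer $z_n$ of $W_n-\epsilon b$ over $B'$ stays a fixed distance away from $\partial B'$. All posteriors $z_n^s$ then lie in $B'$. By minimality and (14),
$$0\le J(W_n-\epsilon b)(z_n)\le-\epsilon c\rho_n^2+o(\rho_n^2).$$
This contradiction shows that $W\equiv0$.

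**Convergence up to the boundary.** For $0<t<1$, let $x_t=(1-t)x+t\mathbf 1/d$. Convexity and $0\le H_n\le1$ give $H_n(x)\ge H_n(x_t)-t$. For fixed $t$, the points $x_t$ form a compact subset of $\Delta^\circ$. Let $n\to\infty$ and then $t\to0$, using the uniform continuity of $H_{\mathcal U}$. This gives $H_n\ge H_{\mathcal U}-o(1)$ uniformly, which with (13) proves uniform convergence.

The limit $H_{\mathcal U}$ is convex, so $\mathcal U$ is matroidal by Theorem 3.1. ∎

## E Proof of Theorem 3.8

**Upper bound.** Restrict the rule to a member of $\mathcal U$ of size $r$, relabeled $\{1,\dots,r\}$. Priors supported on this set have posteriors supported on it. For $z\in\mathbb R^r_{>0}$, let
$$p_s(z)=PS\big(s,z/\|z\|_1\big)\in[0,1],\qquad H(z)=\sum_sz_sp_s(z).$$
By properness, $H$ is convex and $p(z)$ is a subgradient at $z$. So $p_s$ is nondecreasing in $z_s$, and
$$H(z+ae_s)-H(z)=\int_0^ap_s(z+te_s)\,dt.$$
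Also $p_s=\partial_sH$ almost everywhere, so $p_s$ is measurable.

Take $a=\rho/(1-\rho)$, so that $x^s=(1-\rho)(x+ae_s)$. By homogeneity of $H$,
$$JH(x)=\sum_sI_s(x),\qquad I_s(x)=(1-\rho)\,x_s\int_0^a\big[p_s(x+te_s)-p_s(x)\big]dt\ge0.$$

Write $x_i=e^{\theta_i}/\sum_je^{\theta_j}$, and fix all coordinates of $\theta$ except $\theta_s$. Use $w=\ln\sum_je^{\theta_j}$ as the variable along this line, so that $dw=x_s\,d\theta_s$. Replacing $x$ by the normalization of $x+te_s$ shifts $w$ by $\ln(1+t)$. As a function of $w$, the score $p_s$ is nondecreasing with values in $[0,1]$. Hence $\int[p_s(w+c)-p_s(w)]\,dw\le c$ for $c\ge0$, and
$$\int_{\mathbb R}I_s\,d\theta_s\le(1-\rho)\int_0^a\ln(1+t)\,dt=\kappa-\rho.\tag{15}$$

Regard $\theta$ as a point of $\mathbb R^r/\mathbb R\mathbf 1$. Give this space the Lebesgue measure obtained by setting one coordinate to zero. The choice of coordinate does not matter, since the changes of variables have determinant $\pm1$. Let
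$$\Lambda=\ln\frac1{r\delta},\qquad Z_r=\{\theta:\max_i\theta_i-\min_i\theta_i\le\Lambda\}.$$
On $Z_r$ every $x_i$ is at least $e^{-\Lambda}/r=\delta$, so $x\in D_\delta$.

Splitting according to the smallest coordinate shows that $Z_r$ has volume $r\Lambda^{r-1}$. Forgetting $\theta_s$ projects $Z_r$ onto $Z_{r-1}$, which has volume $(r-1)\Lambda^{r-2}$. By (15) and Fubini's theorem,
$$\operatorname{Obj}(H)\,r\Lambda^{r-1}\le\sum_s\int_{Z_r}I_s\le r(r-1)\Lambda^{r-2}(\kappa-\rho).$$
This is the claimed bound. Note that $\kappa-\rho\sim\rho^2/2$.

**Lower bound.** Let $h_\epsilon(y)=(y+\epsilon)\ln(y+\epsilon)$. Rule (3) is the Savage rule of the convex function $H_\epsilon(x)=\sum_ih_\epsilon(x_i)$. Its scores lie in an interval of length
$$(1+d\epsilon)\ln(1+1/\epsilon)\sim\ln(1/\delta).$$
A coordinate with prior $y$ has posterior variance $\rho^2y(1-y)$, and $h_\epsilon''\ge1/(y+\rho+\epsilon)$ between its two posterior values. So for $y\ge\delta$,
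$$jh_\epsilon(y)\ge\frac{\rho^2(1-y)}{2\,(1+(\rho+\epsilon)/\delta)}.$$
A prior in $D_\delta$ has at least $r$ such coordinates, and the other coordinates contribute nonnegative amounts. Therefore
$$JH_\epsilon(x)\ge\frac{(r-1)\rho^2}{2\,(1+(\rho+\epsilon)/\delta)}\qquad\text{for }x\in D_\delta.\tag{16}$$
Since $(\rho+\epsilon)/\delta\to0$, rescaling the scores into $[0,1]$ matches the upper bound. ∎

## F Proof of Corollary 4.1

**Part 1.** Apply (9) at the uniform distribution on a member of $\mathcal U$ of size $r$. This gives
$$\operatorname{Obj}(H_{\log})\le(1+o(1))\frac{(r-1)\rho^2}{2\ln d}.\tag{17}$$
Since $\mathcal U\subseteq\mathcal U_r$, the value $V_{\rm ante}$ for $\mathcal U$ is at least that for $\mathcal U_r$. By Theorem 3.3 and $\Phi_r^*\le1/(r-1)$, the latter is at least $(1-o(1))(r-1)\rho^2/2$.

**Part 2.** The derivation of (16) also holds with $\epsilon=0$. So (17) is asymptotically tight when $\rho/\delta\to0$. Now apply Theorem 3.3.

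**Part 3.** Evaluating (4) at the uniform distribution gives
$$d\,\Phi_d^*=\int_0^\infty(1-e^{-u})^d\frac{du}{u^2}=\mathbb E\frac1{Y_d},$$
where $Y_d$ is the maximum of $d$ independent unit exponentials. Since $\mathbb EY_d\le1+\ln d$, Jensen's inequality gives $d\,\Phi_d^*\ge1/(1+\ln d)$.

For the upper bound, fix $0<\gamma<1$ and split the integral at $a=\gamma\ln d$. Using $1-e^{-u}\le u$ on two of the factors,
$$d\,\Phi_d^*\le a\exp\big(-(d-2)d^{-\gamma}\big)+\frac1a=\frac{1+o(1)}{\gamma\ln d}.$$
Letting $\gamma\to1$ gives $\Phi_d^*\sim1/(d\ln d)$. The limit in part 2 is therefore $(1+o(1))\ln^2d$. ∎
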